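# Universal Private Bayesian Pseudocoresets

Claude

*Autonomous unpublished manuscript*

## Abstract

A Bayesian pseudocoreset is a small weighted set of synthetic points that replaces a dataset during inference. Existing private constructions are fitted to one model, and their accuracy is known only empirically. We show that a single private pseudocoreset, built without knowing the model, can serve every sufficiently smooth model, and we determine the best possible accuracy. We assume $N$ i.i.d. datapoints in $[0,1]^d$ whose law dominates a fixed multiple of Lebesgue measure, and a log-likelihood that is $s$-Hölder in the data, uniformly in the parameter. The prior and parameter space are arbitrary. The model may be misspecified or unidentifiable, but must be chosen independently of the data and the release. For $\varepsilon$-differentially private pseudocoresets ($\varepsilon\le1$) with $M$ nonnegative weights, the minimax Kullback–Leibler (KL) divergence to the full-data posterior has order

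$$\frac{N^{-\min\{1/2,\ (2s-d)/(2s+d)\}}}{\varepsilon^2}+\frac{N^2}{(N\varepsilon)^{2s/d}}+\frac{N^2}{M^{1+2s/d}}$$

whenever this quantity is at most one. The bounds match up to constants, which depend on $d$, except for a factor $\log^3N$ at $s=3d/2$. At fixed $\varepsilon$, the error can therefore vanish exactly when $s>d$ and $M\gg N^{2d/(2s+d)}$. The main tool is a posterior concentration inequality that holds for every prior and data distribution.

## 1 Introduction

A curator of sensitive data has a finite privacy budget and rarely knows which models will later be fitted. Ideally the curator would publish one small synthetic dataset. Each analyst would run ordinary Bayesian software on it, with their own prior and likelihood, and obtain nearly the posterior that the real data would have given.

Bayesian coresets summarize data for a specified model [16], and their accuracy without privacy is increasingly well understood [18, 8]. Manousakas, Xu, Mascolo and Campbell [17] replaced the selected datapoints by synthetic ones, which made a private release possible. They observed that privacy cost surprisingly little accuracy in experiments, but gave no error bound for the private construction. They also noted that their summary is tied to its task and is vulnerable to misspecification.

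Other approaches to private inference also start from a model. Private posterior sampling spends budget on each draw [21]. Noisy sufficient statistics can recover the posterior asymptotically, within a given exponential family [13, 7]. Synthetic data can preserve an efficient estimator in a given regular model [4]. Treating synthetic data as real generally distorts Bayesian inference [22]. Räisä, Jälkö and Honkela [19] obtain consistency by combining many large synthetic datasets, provided the curator's and analyst's models are compatible and a Bernstein–von Mises theorem holds.

The strongest model-free guarantees concern query accuracy [15, 10, 11]. Ding, He and Zhu [10] show that, for $s>d$ and fixed $\delta$, private synthetic data can reproduce all averages of $s$-smooth functions to order $1/(N\varepsilon)$, and no better. But a log-likelihood is a sum of $N$ terms. Optimal query accuracy thus leaves an error of order $1/\varepsilon$ in the log posterior, and gives no KL bound that vanishes with $N$.

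In this work we show that the posterior error vanishes nonetheless, and find its minimax rate under the assumptions in the abstract (Theorem 4). The three terms of the rate are the costs of privacy, of nonnegative weights, and of compression. The first is unavoidable even for a curator who knows the model and may publish anything (Proposition 2). When that term dominates, knowing the model does not improve the worst-case rate. The upper bound rests on Theorem 3, which shows that the randomness of the data makes linear functionals of the log-likelihood nearly constant under the posterior. Privacy noise then changes the log posterior by nearly a constant, which normalization removes. We finish with applications to mixtures, classifiers and model comparison.

## 2 Private Bayesian Pseudocoresets

Let $\mathcal X=[0,1]^d$. A *model* consists of a measurable space $\Theta$, a prior probability $\pi_0$, and a bounded measurable potential $f(x,\theta)=f_\theta(x)$, usually a log-likelihood. For a finite measure $\mu$ on $\mathcal X$, write $\mu(g)=\int g\,d\mu$ and

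$$\pi_\mu(d\theta)\propto\exp(\mu(f_\theta))\,\pi_0(d\theta).$$

The true posterior is $\pi:=\pi_\nu$, where $\nu=\sum_{n=1}^N\delta_{X_n}$. A *pseudocoreset* of size $M$ is a measure $\mu=\sum_{m=1}^Mw_m\delta_{u_m}$ with $u_m\in\mathcal X$ and $w_m\ge0$. As in [17], its error is $D_{\rm KL}(\pi_\mu\|\pi)$. Our upper bounds hold for the larger symmetrized divergence $D_{\rm S}(\pi_\mu,\pi):=D_{\rm KL}(\pi_\mu\|\pi)+D_{\rm KL}(\pi\|\pi_\mu)$.

**Definition 1.** An algorithm $\mathcal M$ on $\mathcal X^N$ is *$(\varepsilon,\delta)$-differentially private* (DP) if $\mathbb P[\mathcal M(x)\in A]\le e^\varepsilon\,\mathbb P[\mathcal M(x')\in A]+\delta$ for all events $A$ and all $x,x'$ differing in one entry. It is $\varepsilon$-DP if $\delta=0$. It is *universal* if it depends on neither the model nor the data distribution.

Fix $s>0$, $L>0$ and $\kappa\in(0,1/2]$, and put $r=\lceil s\rceil-1$. A data distribution $P$ and a model are *admissible* if:

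- **(A1)** $X_1,\dots,X_N$ are i.i.d. from $P$, and $P\ge\kappa\,\mathrm{Leb}$.
- **(A2)** $\|f_\theta\|_{C^s}\le L$ for all $\theta$. That is, derivatives in $x$ of order at most $r$ are bounded by $L$, and those of order $r$ are $(s-r)$-Hölder with constant $L$.

The law $P$ may have atoms and need not be related to the model. Both may change with $N$, and no regularity in $\theta$ is assumed. When the weights sum to $N$, as ours do, a normalizing term in $f$ that depends only on $\theta$ can be moved into the prior.

Throughout, $N\ge2$ and $0<\varepsilon\le1$. The positive constants $c,C,N_0$ depend only on $d,s,L,\kappa$. Set

$$a=\frac sd,\qquad \rho_N=N^{-\min\left\{\frac12,\ \frac{2a-1}{2a+1}\right\}},\qquad \Delta=\frac{\rho_N}{\varepsilon^2}+\frac{N^2}{(N\varepsilon)^{2a}}+\frac{N^2}{M^{1+2a}}.$$

### 2.1 Limits of private summarization

Each term of $\Delta$ comes from a different obstruction. The proof of the following result is in Supp. A.

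**Proposition 2.** *Let $N\ge N_0$ and $\delta\le c/N$.*

1. *(Privacy.) There is an admissible pair such that every $(\varepsilon,\delta)$-DP algorithm returning a distribution $\hat\pi$ on $\Theta$, even one designed for this pair, has*
$$\mathbb E\,D_{\rm KL}(\hat\pi\|\pi)\ge c\min\{1,\rho_N/\varepsilon^2\}.$$
2. *(Nonnegativity.) For every universal $(\varepsilon,\delta)$-DP pseudocoreset, of any size, some admissible pair has*
$$\mathbb E\,D_{\rm KL}(\pi_\mu\|\pi)\ge c\min\{1,N^2(N\varepsilon)^{-2a}\}.$$
3. *(Size.) For every universal pseudocoreset of size $M$, some admissible pair has*
$$\mathbb E\,D_{\rm KL}(\pi_\mu\|\pi)\ge c\min\{1,N^2M^{-1-2a}\},$$
*provided that either $M\le cN$ or the construction is $(\varepsilon,\delta)$-DP.*

## 3 Universal Pseudocoresets

We now match these bounds. Replacing $\nu$ by $\mu$ adds $h(\theta)=(\mu-\nu)(f_\theta)$ to the log posterior. Writing $\pi^h\propto e^h\pi$ for bounded $h$, we have

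$$D_{\rm S}(\pi^h,\pi)=\pi^h(h)-\pi(h)=\int_0^1\operatorname{Var}_{\pi^{th}}(h)\,dt.\tag{1}$$

So $h$ need not be small, as long as its posterior variance is small. The usual way to bound that variance is posterior contraction, but under misspecification the posterior may not converge at all [6].

### 3.1 Concentration for every prior

The next theorem bounds posterior variances without identifying where the posterior lies.

**Theorem 3.** *Let $X_1,\dots,X_N$ be i.i.d. from any distribution $P$ on any measurable space. Suppose $f(x,\theta)=\langle\phi(x),v(\theta)\rangle$ for measurable maps into a separable Hilbert space, with $\|\phi\|\le1$ and $\|v\|\le B$. Let $\psi\in L^2(P)$ have mean zero, and suppose $\gamma(\theta):=P(\psi f_\theta)$ satisfies $|\gamma|\le\omega$. Then for every prior,*

$$\mathbb E\operatorname{Var}_\pi(\gamma)\le\frac{(1+4B)\,\omega\,\|\psi\|_{L^2(P)}}{\sqrt N}.$$

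The proof, in Supp. B, adds one datapoint and uses exchangeability. It is related in spirit to the identity between Gibbs generalization error and symmetrized KL information [3], and to integration-by-parts identities for spin glasses [14]. Uniformity in the prior is essential here. Noise that is independent of the data can be absorbed into the prior, so the bound holds along the entire path in Eq. (1).

### 3.2 Construction

Algorithm 1 combines three familiar devices: noise on wavelet coefficients [23], a top-down hierarchical partition [15], and unbiased rounding that preserves moments [9].

**Basis.** Let $\mathcal Q_j$ be the partition of $\mathcal X$ into $k_j=2^{jd}$ dyadic cubes, and write $|Q|$ for volume. Let $\mathcal P_r$ be the polynomials of degree at most $r$, and $q=\dim\mathcal P_r$. Let $V_j$ consist of the functions that belong to $\mathcal P_r$ on each cube of $\mathcal Q_j$, and let $V_{-1}$ be the constants.

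Take an orthogonal basis $(\psi_\lambda)_{\lambda\in\Lambda_j}$ of $V_j\ominus V_{j-1}$ in $L^2(\mathrm{Leb})$. For $j\ge1$, obtain it by rescaling one fixed basis of $V_1\ominus V_0$ to every cube of $\mathcal Q_{j-1}$ [2], and let $Q_\lambda$ be the cube supporting $\psi_\lambda$. For $j=0$ put $Q_\lambda=\mathcal X$. Normalize so that $\int\psi_\lambda^2=|Q_\lambda|$. Then $|\Lambda_j|\le qk_j$, and $\sum_{\lambda\in\Lambda_j}|\psi_\lambda(x)|\le A$ for a constant $A=A(d,s)$.

**Privacy budget.** Let $J$ be the largest level with $k_J\le N\varepsilon$. Set

$$t_j=\min\left\{k_j^{1-2a},\frac{k_j^{3/2-a}}{\sqrt N}\right\},\qquad \varepsilon_j=\frac\varepsilon2\left(\frac{t_j^{1/3}}{\sum_{i=0}^Jt_i^{1/3}}+\frac{k_j^{1/2}}{\sum_{i=0}^Jk_i^{1/2}}\right),\qquad b_j=\frac{2A}{\varepsilon_j}.\tag{2}$$

Half of the budget goes to the scales that most affect a posterior. The other half goes to fine scales, where noise threatens nonnegativity.

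**Feasibility.** Given a signed measure $\mu_0$, call a cube $Q$ *feasible* if some nonnegative measure with at most $q$ atoms in $Q$ agrees with $\mu_0|_Q$ on $\mathcal P_r$. This is a system of polynomial equations and inequalities whose size depends only on $d$ and $s$. Fix a measurable rule that selects a solution using $\mu_0$ alone.

---

**Algorithm 1** Universal private pseudocoreset

1. If $s\le d/2$, $N\varepsilon<1$ or $M<2q$, return $N\delta_0$.
2. *Privatize.* For $j\le J$ and $\lambda\in\Lambda_j$, draw independent Laplace variables $Z_\lambda$ of scale $b_j$. Let $\mu_0$ have density $N+\sum_\lambda(\nu(\psi_\lambda)+Z_\lambda)\psi_\lambda/|Q_\lambda|$.
3. *Restore nonnegativity.* If $\mathcal X$ is infeasible, return $N\delta_0$. Otherwise start from $\mathcal X$ and recursively split each cube of level below $J$ whose children are all feasible. Let $\mu_1$ be the sum of the selected atomic measures on the leaves.
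4. *Divide.* Let $K$ be the largest power of $2^d$ with $2qK\le M$. For each dyadic cube $Q$ of volume $1/K$, divide $\mu_1|_Q$ into $\lceil K\mu_1(Q)/N\rceil$ identical pieces.
5. *Round each piece independently.* While a piece has more than $q$ atoms, choose a line through its weight vector along which all $\mathcal P_r$ moments are constant. The nonnegative part of this line is a bounded segment, because total mass is constant. Move to one endpoint, with probabilities that make the step mean zero.
6. Return the sum $\mu$ of the rounded pieces.

---

There are at most $2K$ pieces, so the output has at most $M$ atoms. Its total weight is $N$. Replacing one datapoint changes the level-$j$ statistics by at most $2A$ in $\ell_1$ norm. The Laplace mechanism, composition and post-processing [12] therefore give $\varepsilon$-DP for all datasets. For fixed $d,s$, the running time is polynomial in $N$ and $M$ in exact real arithmetic, and no posterior is ever sampled.

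### 3.3 Optimality

**Theorem 4.** *Algorithm 1 is universal and $\varepsilon$-DP. For every admissible pair, its output satisfies*

$$\mathbb E\,D_{\rm S}(\pi_\mu,\pi)\le C\Delta,$$

*with $\rho_N$ replaced by $\rho_N\log^3N$ if $s=3d/2$. Consequently, if $s\ne3d/2$, $N\ge N_0$, $0\le\delta\le c/N$ and $\Delta\le1$, then*

$$c\Delta\le\inf_{\mathcal M}\ \sup_{\rm admissible}\ \mathbb E\,D_{\rm KL}(\pi_\mu\|\pi)\le C\Delta,$$

*where the infimum is over universal $(\varepsilon,\delta)$-DP pseudocoresets of size $M$.*

The upper bound is proved in Supp. C, and the lower bound is Proposition 2. Comparing the three terms gives two consequences.

**Corollary 5.** *Consider admissible pairs and $\delta\le c/N$.*

1. *At fixed $\varepsilon$, the minimax error tends to zero if and only if $s>d$ and $M/N^{2d/(2s+d)}\to\infty$.*
2. *If $s>3d/2$, $N\ge N_0$, $\varepsilon\ge N^{-1/4}$ and $M\ge(\varepsilon^2N^{5/2})^{d/(2s+d)}$, the minimax error has order $1/(\varepsilon^2\sqrt N)$. Releases of any form that are designed for the model have the same worst-case order.*

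The middle term of $\Delta$ disappears when negative weights are allowed, although the release below is no longer a compression.

**Proposition 6.** *If $s>d/2$, there is a universal $\varepsilon$-DP signed measure with $O(N^{2d/s})$ atoms such that $\mathbb E\,D_{\rm S}(\pi_\mu,\pi)\le C\rho_N/\varepsilon^2$ for every admissible pair. The same logarithmic factor applies at $s=3d/2$.*

## 4 Examples

Fix $\alpha>0$ and $\varepsilon\ge N^{-1/4}$, and choose $s>3d/2$ with $5d/(2d+4s)\le\alpha$. Run Algorithm 1 with $M=\lceil N^\alpha\rceil$. Under (A1), the expected error is $O(1/(\varepsilon^2\sqrt N))$ in each of the following settings. The constant depends on the model only through $L$.

**Gaussian mixtures.** Let $\theta$ be a mixing distribution on a fixed bounded set of locations, with a fixed nonsingular component covariance. On $\mathcal X$, the mixture densities are uniformly bounded below and have uniformly bounded derivatives, so (A2) holds. This covers overfitted finite mixtures and Dirichlet process mixtures, whether or not the data come from a mixture.

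**Logistic regression and neural networks.** Encode a labelled point $(x,y)\in[0,1)^d\times\{0,1\}$ as $((x_1+y)/2,x_2,\dots,x_d)$. Condition (A1) holds if the covariate density and both conditional label probabilities are bounded below. For logistic regression or a fixed network with smooth activations and a logistic output, and a prior of bounded support, the potential is uniformly smooth on each half of the cube. This gives Eq. (7) below, which is the only consequence of (A2) used in the upper bound of Theorem 4.

**Model comparison.** A disjoint union of models that satisfy (A2) with a common $L$ is again such a model. By Pinsker's inequality, the posterior model probabilities have expected total variation error $O(\varepsilon^{-1}N^{-1/4})$. This includes ties between equally misspecified models.

**Regular models.** The same algorithm is more accurate when the posterior contracts at the parametric rate.

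**Proposition 7.** *Fix $\varepsilon$, $s>3d/2$ and an admissible pair, and let $M\ge N^{d/s}$. If $\int\|f_\theta-f_{\theta^*}\|_{C^s}^2\,\pi(d\theta)=O_p(1/N)$ for some $\theta^*$, then Algorithm 1 has $D_{\rm S}(\pi_\mu,\pi)=O_p(1/N)$.*

## 5 Conclusion

For smooth likelihoods and data that cover their domain, a private pseudocoreset need not be fitted to a task. We determined the minimax tradeoff between privacy, size and posterior accuracy, and attained it with an algorithm that never sees the model. The logarithmic factor at $s=3d/2$ remains open, as do likelihoods whose smoothness is not uniform in the parameter.

## Broader Impact

One release can support many analyses at no further privacy cost. The privacy guarantee is unconditional, but the accuracy guarantee is not. It does not cover a model tuned after inspecting the release. It deteriorates when parts of the domain have very little mass, so conclusions about rare subpopulations need care. The constants also grow with $d$, and Proposition 2 shows that the requirement $s>d$ is intrinsic. For high-dimensional data, model-specific methods such as [17] remain relevant.

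# Supplementary Material

## A Proof of Proposition 2

We use group privacy in the following form. If $x,x'$ differ in at most $g$ entries and $0\le u\le B$, then

$$\mathbb E\,u(\mathcal M(x))\le e^{g\varepsilon}\big(\mathbb E\,u(\mathcal M(x'))+g\delta B\big).\tag{3}$$

Apply this to the indicator of the set where the first output law has the larger density. It follows that the *overlap* of the two laws, meaning the integral of the minimum of their densities, is at least $e^{-g\varepsilon}-g\delta$.

Next, suppose $\Theta=\{0,1\}$, the posterior $\pi$ has log-odds $t$ with $|t|\le1$, and $\pi'$ has log-odds $t'$. Pinsker's inequality gives

$$D_{\rm KL}(\pi'\|\pi)\ge c\min\{1,(t-t')^2\}.\tag{4}$$

Finally, fix two smooth functions with compact support in $(0,1)^d$:

- $\chi$ is odd under $x_1\mapsto1-x_1$, has $|\chi|\le1$, and equals $1$ on a box $E^+$ of volume $1/4$. It then equals $-1$ on the mirror image $E^-$.
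- $\xi$ takes values in $[0,1]$, equals $1$ at the centre, and has $\int\xi\ge1/2$.

Rescale either function to each of $k$ dyadic cubes of volume $1/k$. There is $c_0\in(0,\min\{L,1/8\}]$ such that every linear combination of the copies with coefficients at most $c_0k^{-a}$ in absolute value has $C^s$ norm at most $L$.

### A.1 Privacy

This is a coupling argument of private Assouad type [1].

**The model.** Let $k=1$ if $a\ge3/2$. Otherwise let $k$ be the largest power of $2^d$ not exceeding $N^{1/(2a+1)}$. Put $n=N/k$ and $\tau=c_0k^{-a}$. Then $n\to\infty$ with $N$, and

$$\tau\sqrt n\ge c_0,\qquad k\tau/\sqrt n\ge c\rho_N.\tag{5}$$

Take $P=\mathrm{Leb}$, the uniform prior on $\{\pm\frac12\}^k$, and $f_\theta=\tau\sum_i\theta_i\chi_i$, where $\chi_i$ is the copy of $\chi$ on cube $i$. Under $\pi$ the coordinates are independent, with log-odds $\tau S_i$, where $S_i=\nu(\chi_i)$.

Let $\mathrm{kl}(p,t)$ be the divergence from Bernoulli$(p)$ to the Bernoulli law with log-odds $t$. With $\hat p_i=\hat\pi(\theta_i=\frac12)$, subadditivity of entropy gives

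$$D_{\rm KL}(\hat\pi\|\pi)\ge\sum_i\mathrm{kl}(\hat p_i,\tau S_i).$$

As a function of $t$, $\mathrm{kl}(p,t)$ is nonnegative and equals $\log(1+e^t)$ plus an affine function. Taking a second difference, for every $p$ and $h>0$,

$$\mathrm{kl}(p,t-h)+\mathrm{kl}(p,t+h)\ge\log\frac{\cosh h+\cosh t}{1+\cosh t}\ge c\min\{h,h^2\}\quad\text{if }|t|\le\tfrac14\max\{h,1\}.\tag{6}$$

**One coordinate.** Fix $i$. Condition on which indices fall in $E_i^+\cup E_i^-$, and on the values of all other datapoints. If there are $n'$ such indices, then $S_i=S_0+2U-n'$, where $S_0$ is fixed and $U\sim\mathrm{Bin}(n',\frac12)$ counts the points in $E_i^+$.

Unconditionally, $n'\sim\mathrm{Bin}(N,\frac1{2k})$, and $S_0$ is centred with variance at most $n$. For large $N$, the event $\{n/4\le n'\le n,\ |S_0|\le2\sqrt n\}$ therefore has probability at least $1/2$. Work on this event, and let $R(u)$ be the conditional expectation of $\mathrm{kl}(\hat p_i,\tau S_i)$ given also $U=u$. Set

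$$m=\lceil\min\{1/\varepsilon,\sqrt n\}\rceil,\qquad h=2\tau m,\qquad W=\min\left\{\sqrt n,\frac{\max\{h,1\}}{4\tau}\right\},$$

and let $\mathcal U=\{u\in\mathbb Z:|S_0+2u-n'|\le W\}$. We have $W\ge2$, $h/\tau\le4\sqrt n$ and $1/\tau\le\sqrt n/c_0$. Hence

$$|\mathcal U|\ge W/2\ge c\max\{h,1\}/\tau.$$

For $u\in\mathcal U$, both $u\pm m$ lie within $7\sqrt{n'}$ of $n'/2$. By Stirling's formula, each has binomial probability at least $c/\sqrt n$.

The datasets conditioned on $U=u-m$ and on $U=u+m$ can be coupled by reflecting $2m$ uniformly chosen points of $E_i^-$. For each coupled pair, the output laws have overlap at least $e^{-4}-2m\delta\ge1/100$. Thus Eq. (6) gives $R(u-m)+R(u+m)\ge c\min\{h,h^2\}$. Summing over $u\in\mathcal U$ counts each value of $U$ at most twice, so

$$\mathbb E\,\mathrm{kl}(\hat p_i,\tau S_i)\ge\frac{c\,|\mathcal U|\min\{h,h^2\}}{\sqrt n}\ge\frac{ch^2}{\tau\sqrt n}\ge\frac{c\tau m^2}{\sqrt n}.$$

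Now sum over $i$ and apply Eq. (5). The result is at least $c\rho_N/\varepsilon^2$ if $m\ge1/\varepsilon$, and at least $c$ if $m\ge\sqrt n$. ∎

### A.2 Nonnegativity

We hide half of the data in atoms that are too light to locate privately. A nonnegative measure of total mass $O(N)$ cannot put enough weight on all their possible locations.

Let $T$ be the least power of $2^d$ that is at least $400$, and $k$ the least that is at least $\max\{1,N\varepsilon\}$. Divide the $kT$ dyadic cubes of volume $1/(kT)$ into groups $G_1,\dots,G_k$ of $T$ cubes each. Let $x_{i,t}$ and $\xi_{i,t}$ be the centre and the bump of cube $t$ in group $i$. For $z$ uniform on $[T]^k$, put

$$P_z=\frac12\mathrm{Leb}+\frac1{2k}\sum_i\delta_{x_{i,z_i}},\qquad g_z=\sum_i\xi_{i,z_i}.$$

Let $\mu$ be the output on data from $P_z$, and let $\tilde\mu=\mu\,\mathbf 1\{\mu(\mathcal X)\le2N\}$.

Fix $i$ and generate the data in two stages. First draw $X'$ i.i.d. from the mixture $P_z$ with its $i$th atom removed and the rest renormalized. Then overwrite each entry by $x_{i,z_i}$, independently with probability $1/(2k)$. The dataset $X'$ is independent of $z_i$. The number $n_i$ of overwritten entries is independent of $(z,X')$. Since $k\ge N\varepsilon$,

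$$\mathbb Ee^{\varepsilon n_i}\le e,\qquad \mathbb Ee^{-\varepsilon n_i}\ge e^{-1/2},\qquad \mathbb E\,n_ie^{\varepsilon n_i}\le CN/k.$$

Let $\tilde\mu'$ be the truncated output on $X'$. It is nonnegative and independent of $z_i$, so $\mathbb E\tilde\mu'(\xi_{i,z_i})\le\mathbb E\tilde\mu'(G_i)/T$. Applying Eq. (3) once in each direction gives

$$\mathbb E\tilde\mu(\xi_{i,z_i})\le\frac eT\,\mathbb E\tilde\mu'(G_i)+\frac{CN^2\delta}k\le\frac{e^{3/2}}T\,\mathbb E\tilde\mu(G_i)+\frac{CN^2\delta}k.$$

Summing over $i$ yields $\mathbb E\tilde\mu(g_z)\le9N/T+CN^2\delta\le N/32$. Therefore $\tilde\mu(g_z)\le N/8$ with probability at least $3/4$. For large $N$, also $\nu(g_z)\ge N/4$ with probability at least $3/4$. When both hold, either $\mu(\mathcal X)>2N$ or $(\nu-\mu)(g_z)\ge N/8$. So there are a fixed $z$ and a fixed $g\in\{1,g_z\}$ for which, under $P_z$,

$$\mathbb P\big(|(\mu-\nu)(g)|\ge N/8\big)\ge1/4.$$

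Take the uniform prior on $\{0,1\}$ and $f_\theta=\theta\tau g$, with $\tau=c_0\min\{(kT)^{-a},1/N\}$. The true log-odds lie in $[0,1]$. By Eq. (4), the expected error is at least $c(\tau N)^2\ge c\min\{1,N^2(N\varepsilon)^{-2a}\}$. ∎

### A.3 Size

We adapt Bakhvalov's lower bound for randomized quadrature [5]. Let $K$ be the least power of $2^d$ with $K\ge2M$. If $K>N/1600$, then $M>cN$, so the construction is private by assumption. In this case $N^2M^{-1-2a}\le CN^2(N\varepsilon)^{-2a}$, and Supp. A.2 applies.

Otherwise take $P=\mathrm{Leb}$ and $g_\sigma=\sum_{i=1}^K\sigma_i\xi_i$, with independent uniform signs $\sigma_i$. By universality, $\mu$ is independent of $\sigma$. At least $K/2$ cubes contain no atom of $\mu$. Given $\mu$, the quantity $(\mu-NP)(g_\sigma)$ is thus a Rademacher sum with variance at least $N^2/(8K)$. By the Paley–Zygmund inequality, its absolute value is at least $N/(4\sqrt K)$ with probability at least $1/12$.

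Chebyshev's inequality gives $|(\nu-NP)(g_\sigma)|\le5\sqrt N\le N/(8\sqrt K)$ with probability at least $24/25$. For some fixed $\sigma$, both events therefore hold with probability at least $1/25$.

Take $\Theta=\{0,1\}$ and $f_\theta=\theta\tau g_\sigma$, with $\tau=c_0\min\{K^{-a},\sqrt K/N\}$ and prior log-odds $-\tau NP(g_\sigma)$. On the two events, the true log-odds have absolute value at most $1$, and those of $\pi_\mu$ differ from them by at least $\tau N/(8\sqrt K)$. Eq. (4) completes the proof. ∎

## B Proof of Theorem 3

We may assume $P(|\psi|)>0$. Centre the potential with respect to the weight $|\psi|$:

$$\bar\phi=\frac{P(|\psi|\phi)}{P(|\psi|)},\qquad \bar f(x,\theta)=\langle\phi(x)-\bar\phi,v(\theta)\rangle.$$

Then $P(|\psi|\bar f_\theta)=0$ and $P(\psi\bar f_\theta)=\gamma(\theta)$. With the deterministic prior $\bar\pi_0\propto e^{N\langle\bar\phi,v\rangle}\pi_0$, we have $\pi\propto\exp(\sum_{i\le N}\bar f(X_i,\cdot))\,\bar\pi_0$.

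Let $n=N+1$ and draw an independent $X_n\sim P$. Put $g=\bar f(X_n,\cdot)$ and $\pi^+=\pi^g$. The measure $\pi^+$ is a symmetric function of $X_1,\dots,X_n$.

Let $\ell=\log(d\pi^+/d\pi)$, which differs from $g$ by a constant. Then

$$\pi^+(\gamma)-\pi(\gamma)=\operatorname{Cov}_\pi(\gamma,g)+R,\qquad R=\pi\big((\gamma-\pi(\gamma))(e^\ell-1-\ell)\big).$$

The function $e^\ell-1-\ell$ is nonnegative, and its $\pi$-mean is $D_{\rm KL}(\pi\|\pi^+)$. By Eq. (1),

$$|R|\le2\omega D_{\rm KL}(\pi\|\pi^+)\le2\omega\big(\pi^+(g)-\pi(g)\big).$$

Multiply the expansion by $\psi(X_n)$ and take expectations. Since $X_n$ is independent of $\pi$,

$$\mathbb E[\psi(X_n)\pi(\gamma)]=0,\qquad \mathbb E[\psi(X_n)\operatorname{Cov}_\pi(\gamma,g)]=\mathbb E\operatorname{Var}_\pi(\gamma),\qquad \mathbb E[|\psi(X_n)|\,\pi(g)]=0.$$

The last identity is the reason for the weighted centring. We obtain

$$\mathbb E\operatorname{Var}_\pi(\gamma)\le\mathbb E[\psi(X_n)\pi^+(\gamma)]+2\omega\,\mathbb E[|\psi(X_n)|\,\pi^+(g)].$$

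By symmetry, both terms can be averaged over the $n$ datapoints. The first is

$$\mathbb E\Big[\pi^+(\gamma)\,\frac1n\sum_{i=1}^n\psi(X_i)\Big]\le\frac{\omega\|\psi\|_{L^2(P)}}{\sqrt n}.$$

For the second,

$$\mathbb E[|\psi(X_n)|\,\pi^+(g)]=\mathbb E\Big\langle\frac1n\sum_{i=1}^n|\psi(X_i)|(\phi(X_i)-\bar\phi),\ \pi^+(v)\Big\rangle\le\frac{2B\|\psi\|_{L^2(P)}}{\sqrt n},$$

because the summands are independent, centred, and of norm at most $2|\psi(X_i)|$. Combining the two bounds proves the theorem. ∎

## C Proofs of the Upper Bounds

By (A2) and Taylor's theorem, for every $\theta$ and every dyadic cube $Q$,

$$\|f_\theta\|_\infty\le C,\qquad \inf_{p\in\mathcal P_r}\sup_Q|f_\theta-p|\le C|Q|^a.\tag{7}$$

By Eq. (1), any pseudocoreset of total weight $N$ has $D_{\rm S}\le CN$. In each case of line 1 of Algorithm 1 we have $\Delta\ge cN$, so Theorem 4 holds there. From now on assume $a>1/2$, $N\varepsilon\ge1$ and $M\ge2q$.

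### C.1 Separating the errors

For bounded $h$, let $\Phi(h)=\log\pi(e^{h-\pi(h)})=D_{\rm KL}(\pi\|\pi^h)$. Campbell [8] also bounds coreset error through this log moment generating function. It is nonnegative and convex in $h$. The derivative of $t\mapsto\Phi(th)$ at $t=1$ is $D_{\rm S}(\pi^h,\pi)$, so $D_{\rm S}(\pi^h,\pi)\le\Phi(2h)-\Phi(h)\le\Phi(2h)$. By convexity,

$$D_{\rm S}(\pi^{h_1+h_2+h_3},\pi)\le\tfrac13\big(\Phi(6h_1)+\Phi(6h_2)+\Phi(6h_3)\big).\tag{8}$$

Let $\zeta=\sum_\lambda Z_\lambda\psi_\lambda/|Q_\lambda|$, viewed both as a density and as a signed measure. By orthogonality, $\mu_0$ and $\nu+\zeta$ agree on $V_J$. When $\mathcal X$ is feasible, we apply Eq. (8) with

$$h_1(\theta)=\zeta(f_\theta),\qquad h_2(\theta)=(\mu_1-\nu-\zeta)(f_\theta),\qquad h_3(\theta)=(\mu-\mu_1)(f_\theta).$$

When $\mathcal X$ is infeasible, set $h_2=h_3=0$.

### C.2 Privacy noise

Write $h_1=\sum_\lambda Z_\lambda\gamma_\lambda$, where $\gamma_\lambda(\theta)=|Q_\lambda|^{-1}\int\psi_\lambda f_\theta$.

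**Lemma 8.** *For every prior and every $\lambda\in\Lambda_j$, $\mathbb E\operatorname{Var}_\pi(\gamma_\lambda)\le Ct_j/k_j$.*

*Proof.* For $j\ge1$, the function $\psi_\lambda$ is orthogonal to $\mathcal P_r$ on $Q_\lambda$. Hence Eq. (7) gives $|\gamma_\lambda|\le Ck_j^{-a}$, and boundedness gives the same for $j=0$. In particular the variance is at most $Ck_j^{-2a}$.

The orthogonal projections onto $V_j$ are uniformly bounded in supremum norm, by scaling. So Eq. (7) also gives the uniformly convergent expansion $f_\theta=\int f_\theta+\sum_{j\ge0}\sum_{\lambda\in\Lambda_j}\gamma_\lambda(\theta)\psi_\lambda$. With $\eta=(a-1/2)/2$, this is the $\ell_2$ inner product of

$$\phi(x)=\big(1,(k_j^{-\eta}\psi_\lambda(x))_{j,\lambda}\big)\quad\text{and}\quad v(\theta)=\Big(\int f_\theta,\ (k_j^{\eta}\gamma_\lambda(\theta))_{j,\lambda}\Big).$$

Their squared norms are at most $C\sum_jk_j^{-2\eta}$ and $C\sum_jk_j^{1+2\eta-2a}$. Both sums are finite, so after rescaling Theorem 3 applies with $B\le C$.

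By (A1), $w=d\mathrm{Leb}/dP$ exists and is at most $1/\kappa$. The function $\psi=w\psi_\lambda/|Q_\lambda|$ satisfies $P(\psi)=0$, $P(\psi f_\theta)=\gamma_\lambda(\theta)$ and $P(\psi^2)\le k_j/\kappa$. Theorem 3 now bounds the expected variance by $Ck_j^{1/2-a}/\sqrt N$. The smaller of the two bounds is $Ct_j/k_j$. ∎

**Lemma 9.** *$\mathbb E\Phi(6h_1)\le C\rho_N/\varepsilon^2$, with an extra factor $\log^3N$ if $a=3/2$.*

*Proof.* By Eq. (1),

$$\Phi(6h_1)\le D_{\rm S}(\pi^{6h_1},\pi)=6\sum_\lambda Z_\lambda\big(\pi^{6h_1}(\gamma_\lambda)-\pi(\gamma_\lambda)\big).$$

Let $\pi_{\lambda,t}$ be the tilt of $\pi$ by $6h_1-6(1-t)Z_\lambda\gamma_\lambda$. The variable $Z_\lambda$ is centred and independent of both $\pi$ and $\pi_{\lambda,0}$. In expectation we may therefore replace $\pi(\gamma_\lambda)$ by $\pi_{\lambda,0}(\gamma_\lambda)$. Differentiating in $t$ gives

$$\mathbb E\Phi(6h_1)\le36\sum_\lambda\mathbb E\Big[Z_\lambda^2\int_0^1\operatorname{Var}_{\pi_{\lambda,t}}(\gamma_\lambda)\,dt\Big].$$

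Given all the noise variables, $\pi_{\lambda,t}$ is the posterior of the i.i.d. data under a fixed tilted prior. Lemma 8 applies conditionally. With $\mathbb EZ_\lambda^2=2b_j^2$ and Eq. (2), this yields

$$\mathbb E\Phi(6h_1)\le C\sum_{j\le J}\frac{t_j}{\varepsilon_j^2}\le\frac C{\varepsilon^2}\Big(\sum_{j\le J}t_j^{1/3}\Big)^3.$$

There are three cases.

- If $a>3/2$, the bound $t_j\le k_j^{3/2-a}N^{-1/2}$ decays geometrically from $N^{-1/2}$.
- If $1/2<a<3/2$, then $t_j$ grows geometrically up to $k_j\asymp N^{1/(2a+1)}$ and decays geometrically afterwards. Its maximum is at most $\rho_N$.
- If $a=3/2$, there are $O(\log N)$ levels, each with $t_j\le N^{-1/2}$. ∎

### C.3 Restoring nonnegativity

Write $\|\cdot\|_m$ for the $L^m$ norm of a random variable. The second half of the budget in Eq. (2), together with $k_J\le N\varepsilon$, gives

$$k_jb_j\le CN\sqrt{k_j/k_J}.\tag{9}$$

**Lemma 10.** *Let $m=4a+4$. For $j\le J$ and $Q\in\mathcal Q_j$, $\mathbb P(Q\text{ is infeasible})\le C(k_j/k_J)^m$.*

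*Proof.* Let $p=(p_1,\dots,p_q)^T$ be a basis of $\mathcal P_r$ that is orthonormal for the uniform law on $Q$. By scaling, $|p|\le C$ on $Q$. Put

$$G=\sum_{n:X_n\in Q}p(X_n)p(X_n)^T,\qquad z=\int_Qp\,\zeta.$$

By (A1), $\mathbb EG\succeq\kappa N|Q|I$. The matrix Chernoff inequality [20] states that a sum $G$ of independent positive semidefinite $q\times q$ matrices of norm at most $R$ satisfies

$$\mathbb P\big(\lambda_{\min}(G)\le\tfrac12\lambda_{\min}(\mathbb EG)\big)\le q\,e^{-\lambda_{\min}(\mathbb EG)/(8R)}.$$

Thus $G\succeq\frac12\kappa N|Q|I$ except with probability $qe^{-cN/k_j}\le C(k_j/k_J)^m$, where we used $N\ge k_J$.

Levels above $j$ contribute nothing to $z$, by orthogonality. Each level $i\le j$ contributes a bounded number of terms, each of size at most $C|Q|k_i|Z_\lambda|$. By Eq. (9), $\|z\|_{2m}\le CN|Q|\sqrt{k_j/k_J}$. For any fixed small $c$, Markov's inequality then gives $|z|\le cN|Q|$ except with probability $C(k_j/k_J)^m$.

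On these two events, the weights $1+p(X_n)^TG^{-1}z$ on the datapoints in $Q$ are nonnegative. Their moment vector is $\nu(p\mathbf 1_Q)+z=\mu_0(p\mathbf 1_Q)$. Carathéodory's theorem for cones reduces this measure to at most $q$ atoms, so $Q$ is feasible. ∎

The datapoints serve here only to certify feasibility. The algorithm chooses its atoms from $\mu_0$ alone.

**Lemma 11.** *$\mathbb E\Phi(6h_2)\le CN^2(N\varepsilon)^{-2a}$.*

*Proof.* On each leaf $Q$, the measure $\mu_1-\nu-\zeta$ annihilates $\mathcal P_r$, and $\mu_1(Q)\le(\nu+|\zeta|)(Q)$. By Eq. (7),

$$\sup_\theta|h_2(\theta)|\le\beta:=C\sum_{\text{leaves }Q}|Q|^a(\nu+|\zeta|)(Q).$$

Eq. (9) gives $\|\zeta(x)\|_4\le CN$ for every $x$. Binomial moments give $\|\nu(Q)\|_4\le C(NP(Q)+1)$. Since $N|Q|\ge1$ at all levels up to $J$,

$$\|(\nu+|\zeta|)(Q)\|_4\le CN(P(Q)+|Q|).$$

A leaf at level $j<J$ has an infeasible child. By Lemma 10, a given cube of level $j$ is thus a leaf with probability at most $C(k_j/k_J)^{4a+4}$. This bound is trivial for $j=J$. The Minkowski and Hölder inequalities now yield

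$$\|\beta\|_2\le CN\sum_{j\le J}k_j^{-a}\Big(\frac{k_j}{k_J}\Big)^{a+1}\sum_{Q\in\mathcal Q_j}(P(Q)+|Q|)\le CNk_J^{-a}.$$

Hoeffding's lemma gives $\Phi(6h_2)\le18\beta^2$. Finally, $k_J>2^{-d}N\varepsilon$. ∎

### C.4 Compression and proof of Theorem 4

Condition on the data and on $\mu_1$. Each piece has mass at most $N/K$ and lies in a cube of volume $1/K$. Rounding preserves its polynomial moments and is unbiased. By Eq. (7), $h_3$ is therefore a sum of at most $2K$ independent centred random functions, each bounded by $CNK^{-1-a}$. The same is true of $h_3-\pi(h_3)$. Jensen's inequality and Hoeffding's lemma give, conditionally,

$$\mathbb E\Phi(6h_3)\le\log\int\mathbb E\,e^{6(h_3(\theta)-\pi(h_3))}\,\pi(d\theta)\le CN^2K^{-1-2a}\le CN^2M^{-1-2a}.$$

By Lemma 10, the event that $\mathcal X$ is infeasible contributes at most $CNk_J^{-4a-4}\le CN^2(N\varepsilon)^{-2a}$ to the expected error. On its complement, insert Lemma 9, Lemma 11 and the last display into Eq. (8). This proves Theorem 4. ∎

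### C.5 Proof of Proposition 6

Run line 2 of Algorithm 1 with the budget in Eq. (2), but now let $J$ be the least level with $k_J^a\ge N^2$. Fix $q$ interior points of $\mathcal X$ at which interpolation by $\mathcal P_r$ is unique, and rescale them to each cube of $\mathcal Q_J$. Let $Ig\in V_J$ be the resulting interpolant of $g$. Release the signed measure defined by $\mu(g)=\mu_0(Ig)$. It is $\varepsilon$-DP and has at most $qk_J=O(N^{2/a})$ atoms.

By Eq. (7), $\|If_\theta-f_\theta\|_\infty\le Ck_J^{-a}$. Decompose

$$(\mu-\nu)(f_\theta)=\zeta(f_\theta)+\zeta(If_\theta-f_\theta)+\nu(If_\theta-f_\theta).$$

Lemma 9 applies to the first term, since still $J=O(\log N)$. The second term is $\sum_\lambda Z_\lambda\gamma'_\lambda$, where $|\gamma'_\lambda|^2\le Ck_J^{-2a}\le Ct_j/k_j$ for $\lambda\in\Lambda_j$. These coefficients satisfy the conclusion of Lemma 8, so the proof of Lemma 9 applies to this term too. The third term is at most $C/N$ in absolute value, and contributes at most $C/N^2$ by Hoeffding's lemma. Eq. (8) completes the proof. ∎

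### C.6 Proof of Proposition 7

Let $W=\sup\{|(\mu-\nu)(g)|:\|g\|_{C^s}\le1\}$. The cube $\mathcal X$ is feasible with probability tending to one. On that event, the pointwise bounds above give

$$W\le C\sum_{j\le J}k_j^{-a}\sum_{\lambda\in\Lambda_j}|Z_\lambda|+C\beta+CNK^{-a}.$$

The last two terms are $O_p(1)$, because $a>1$ and $M\ge N^{1/a}$.

For the first term, note that $t_j\ge N^{-1/2}k_j^{1-2a}$ and, since $a>3/2$, $\sum_it_i^{1/3}\le CN^{-1/6}$. More precisely, Eq. (2) gives

$$\varepsilon_j\ge c\varepsilon\min\big\{k_j^{(3/2-a)/3},\ N^{1/6}k_j^{(1-2a)/3}\big\}\ge c\varepsilon\,k_j^{1/2-2a/3},$$

where the second inequality uses $N\ge k_j$. The first term therefore has expectation at most $C\varepsilon^{-1}\sum_jk_j^{1/2-a/3}$, which is finite. Hence $W=O_p(1)$.

For $h(\theta)=(\mu-\nu)(f_\theta)$ we have $|h|\le LW$, so $d\pi^{th}/d\pi\le e^{2LW}$ for $t\in[0,1]$. By Eq. (1),

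$$D_{\rm S}(\pi_\mu,\pi)\le e^{2LW}W^2\int\|f_\theta-f_{\theta^*}\|_{C^s}^2\,\pi(d\theta)=O_p(1/N).\qquad∎$$
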